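# Temporal correlations, accumulating instantons, and the failure of resurgence around the Spherical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Entropy ensembles of time series that preserve the kurtosis and the lag-one correlations of a signal and of its square are one-dimensional lattice $\phi^4$ models. They have been calibrated by expanding the free energy around the Spherical Model. We study this expansion for centred series of infinite length. It is Borel summable, but we prove that it is not resurgent: its Borel transform has infinitely many singularities accumulating at twice the instanton action. This holds for every non-zero lag-one coupling when the coupling between squares is zero or small. It also holds for every admissible ratio of the quartic couplings but one, when the lag-one coupling is small and non-zero. In these cases the free energy satisfies no algebraic differential equation. We deduce that the inverse problem for the full five-parameter ensemble has no differentially algebraic solution.

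## I. Introduction

The Maximum Entropy principle [1] turns a list of empirical averages into a statistical model. Using it requires solving an inverse problem [2], namely finding the Lagrange multipliers that reproduce those averages. For a time series constrained through its autocovariances, the solution is explicit and the model is a Gaussian autoregression [3].

Marcaccioli and Livan [4] proposed to go further by also constraining the fourth moment and the lag-one correlation of squares. They singled out a closed form for the partition function as the central problem of the method. They approximated it by a second order Plefka expansion [5] around the Spherical Model, and observed that a recursion for the terms, followed by a resummation, would give the exact answer. This raises two questions: does a closed form exist, and what kind of series is the full expansion?

Series of this type diverge [6] but are often Borel summable [7]. Lipatov [8] argued that the first singularity of the Borel transform is the action of an instanton. Spencer [9] made this rigorous for lattice $\phi^4$ theories, and continuum results followed [10]. Beyond the first singularity, the working hypothesis in field theory is *resurgence* [11,12]: the Borel transform should continue indefinitely, with only finitely many obstacles along paths of bounded length. This holds in zero dimensions [13] and for finite-dimensional integrals [14], and it is preserved by taking logarithms [15]. It also underlies the exact WKB analysis of the quartic oscillator [16], which is the continuous-time limit of the chain considered here. Whether it extends to field theories is largely open [13].

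In the present work we show that resurgence fails for the chain of Ref. [4], and we use this failure to rule out closed forms. The cause is the discreteness of time. In continuous time the distance between two instantons is integrated over, which produces a logarithm [17]. On a lattice, two instantons of action $S$ can be pinned at any large integer distance $n$. The action of the pair is then below $2S$ by an amount of order $\rho^n$, where $\rho$ is the modulus of the lag-one autocorrelation of the Spherical Model. Multi-bump solutions of this kind are familiar in nonlinear analysis [18]. Our task is to prove that their actions are singularities of the Borel transform in the thermodynamic limit.

First, we introduce the framework and state the results (Section II). Then, we construct the instanton pairs (Section III) and show that finite-length Borel transforms converge exponentially fast in a cut plane (Section IV). After that, we compute their singularities by deforming an integral over a sphere. These estimates lose a factor exponential in the length, and we show that the singularities nevertheless survive the limit (Section V). Closed forms are treated in Section VI.

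## II. Maximum Entropy framework and its perturbation series

The ensemble of Ref. [4] has density proportional to $e^{-H}$ on real series with $x_{T+1}=x_1$, where

$$H=\sum_{t=1}^T\left[\lambda_1x_t+\lambda_2x_t^2+\lambda_3x_tx_{t+1}+\lambda_4x_t^2x_{t+1}^2+\lambda_5x_t^4\right].$$

We work in the convex domain $\mathcal D=\{\lambda_5>0,\ \lambda_4+\lambda_5>0\}$. There the transfer operator has a positive, square-integrable kernel that is analytic in $\lambda$. Its largest eigenvalue is simple, so the free energy $F(\lambda)=-\lim T^{-1}\ln\int e^{-H}dx$ is real analytic. The inverse problem is to solve $\nabla F(\lambda)=m$, where $m\in\mathbb R^5$ collects the empirical averages.

To expand around the Spherical Model, i.e., the Gaussian part of $H$, take $\lambda_1=0$ and $\lambda_2>|\lambda_3|$. After rescaling $x$, we have $H=Q+gV$, where $Q$ and $V$ are the sums over bonds $(x_t,x_{t+1})$ of

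$$Q_b(x,y)=\tfrac14(x^2+y^2)-Jxy,\qquad V_b(x,y)=\tfrac18(x^4+y^4)+\tfrac\mu2x^2y^2 .$$

The parameters are

$$J=-\frac{\lambda_3}{2\lambda_2}\in\left(-\tfrac12,\tfrac12\right),\qquad \mu=\frac{\lambda_4}{2\lambda_5}>-\tfrac12,\qquad g=\frac{\lambda_5}{\lambda_2^2}.$$

Let $\langle\cdot\rangle_0$ be the average with weight $e^{-Q}$. Put $Z_T(g)=\langle e^{-gV}\rangle_0$, $f_T=T^{-1}\ln Z_T$ and $f=\lim f_T$. In the formal variable $h=-g$, the corresponding series are

$$\tilde Z_T=\sum_{k\ge0}\langle V^k\rangle_0\frac{h^k}{k!},\qquad \tilde f_T=\sum_{k\ge1}\kappa_{k,T}\frac{h^k}{k!},\qquad \tilde f=\sum_{k\ge1}\kappa_k\frac{h^k}{k!}.$$

Here $T\kappa_{k,T}$ is the $k$-th cumulant of $V$ and $\kappa_k=\lim_T\kappa_{k,T}$. Thus $\tilde f$ is the Plefka series of Ref. [4] per unit time. The Borel transform is $\mathcal B\sum a_kh^k=\sum a_k\zeta^k/k!$, and we write $B_T=\mathcal B\tilde f_T$ and $B=\mathcal B\tilde f$.

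A series is *resurgent* if its Borel transform is endlessly continuable [11]. This means that for each $L$ there is a finite set such that the transform continues along every path from $0$ of length less than $L$ that avoids this set.

As a simple example, take $J=\mu=0$. Then $Z_T=z(g)^T$, where $z$ is expressed by a Bessel function and has Borel transform ${}_2F_1(\frac14,\frac34;1;4\zeta)$. The function $f=\ln z$ solves an algebraic differential equation and its series is resurgent [12,13]. Both properties will be lost for every $J\ne0$.

Define the action $A=Q-V$ on real sequences in $\ell^2(\mathbb Z)$. Its critical points solve

$$x_t-J(x_{t-1}+x_{t+1})=x_t^3+\mu x_t(x_{t-1}^2+x_{t+1}^2).\tag{1}$$

Non-zero solutions lie on the hypersurface $\mathcal N=\{x\neq 0: Q=2V\}$. On $\mathcal N$ we have

$$A=\frac{Q^2}{4V}\ \ge\ S:=\inf_{x\ne0}\frac{Q(x)^2}{4V(x)}>0 .$$

An *instanton* is a critical point of action $S$. We shall use the following condition.

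**(H)** Every instanton $\phi$ is an isolated critical point of $A$, and $J+2\mu\phi_t\phi_{t+1}\ne0$ for all $t$.

**Theorem 1.** *Let $0<|J|<\frac12$ and $\mu>-\frac12$.*

*(i) $B$ is holomorphic on $\mathbb C\setminus[S,\infty)$, and $f(g)=\int_0^\infty e^{-t}B(-gt)\,dt$ for small $g>0$.*

*(ii) If (H) holds, there are points $s_1<s_2<\cdots$ tending to $2S$ such that $B$, restricted to the upper half-plane, has no holomorphic extension to a neighbourhood of any $s_j$. In particular, $\tilde f$ is not resurgent.*

*(iii) For every such $J$, (H) holds when $|\mu|$ is small enough, including $\mu=0$. For every $\mu\ne1$, it holds when $|J|>0$ is small enough.*

Part (i) is of a familiar kind [7,9], and the main result is (ii) together with (iii). In particular, the series of the standard $\phi^4$ chain ($\mu=0$) is resurgent if and only if $J=0$.

**Theorem 2.** *Let $0<|J|<\frac12$ and $\mu>-\frac12$. If (H) holds, neither the series $\tilde f$ nor the function $f$ satisfies a non-trivial algebraic differential equation. For each such $J$, the same conclusion holds for all but countably many $\mu$, without assuming (H).*

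In these cases the cumulants $\kappa_k$ obey no linear recursion with polynomial coefficients.

**Theorem 3.** *Let $\lambda(m)\in\mathcal D$ be a real analytic solution of $\nabla F(\lambda(m))=m$ on a connected open subset of $\mathbb R^5$. Then the field generated by the components of $\lambda$ and all their partial derivatives has infinite transcendence degree over $\mathbb R$.*

Functions for which this degree is finite are called differentially algebraic [19]. They include everything built from elementary functions, and from Bessel, hypergeometric or Painlevé functions with fixed parameters, by algebraic operations, composition and inversion. No such formula calibrates the infinite-length ensemble exactly.

The substitution $x_t\to(-1)^tx_t$ lets us assume $J>0$. We write $J=\rho/(1+\rho^2)$ with $0<\rho<1$. Unless stated otherwise, $T$ is a large multiple of four. The positive constants $C$ and $c$ may change from line to line but never depend on $T$.

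## III. The instantons

### A. Splitting into bumps

We begin with a standard concentration-compactness statement [18], which is also valid for $J=0$.

**Lemma 1.** *Consider a bounded sequence in $\ell^2(\mathbb Z)$, or in $\ell^2$ of rings of diverging length, along which $\nabla A\to0$ and $A\to s$. Up to an error tending to zero in $\ell^2$, a subsequence is a sum of translates of finitely many non-zero critical points on $\mathbb Z$. Their mutual distances diverge and their actions add up to $s$.*

*Proof.* The identity $\nabla A(x)\cdot x=2Q-4V$ gives $Q\to2s$ and $V\to s$, so $s\ge0$. If $\sup_t|x_t|\to0$, then $V\to0$, and hence $s=0$ and $x\to0$.

Otherwise, after translations, a subsequence converges pointwise to a non-zero solution $\phi$ of (1). Subtract $\phi$, truncated if we are on a ring. The remainder tends to zero pointwise, so its cross terms with $\phi$ in $A$ and $\nabla A$ vanish in the limit. It therefore satisfies the hypotheses with $s-A(\phi)\le s-S$ in place of $s$. Iterating, we stop after finitely many steps. ∎

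Let $S_T$ be the minimum of $Q^2/4V$ on the ring. It is bounded away from zero, and finitely supported test sequences give $\limsup S_T\le S$. The minimisers, scaled so that $Q=2V$, are critical points of action $S_T$. Lemma 1 then shows that $S_T\to S$ and that instantons exist.

### B. The interaction between tails

With zero boundary values on an interval or a half-line, the left side of (1) has an inverse whose kernel is at most $C\rho^{|t-t'|}$. For small $\delta$ and complex $|a|,|b|<\delta$, the contraction principle gives two solutions, each unique among those bounded by $3\delta$:

- a solution $X(a)$ on $t\ge1$ with $X_0=a$;
- a solution on $0<t<n$ with $x_0=a$ and $x_n=b$.

Running the first contraction with weight $\rho^{-t}$ gives

$$X_t(a)=a\rho^t\left(1+O(|a|^2)\right).\tag{2}$$

Let $W(a)$ and $W_n(a,b)$ be the sums of $Q_b-V_b$ over the bonds of these two solutions. Both are holomorphic.

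The tails of any non-zero critical point have the form (2). They have $a\ne0$, because two consecutive zeros force a solution of (1) to vanish identically.

**Lemma 2.** *For $n\ge n_0(\delta)$,*

$$I_n(a,b):=W_n(a,b)-W(a)-W(b)=-(1-2J\rho)\,\rho^n\left[ab+O(\delta^4)\right].$$

*Proof.* Let $X=X(a)$ and $Y_t=X_{n-t}(b)$, and let $x$ be the solution on the interval. The sequence $X+Y$ satisfies the equation and the boundary conditions up to errors of $\ell^2$ norm $O(\rho^n)$. Hence $\|x-X-Y\|_2=O(\rho^n)$. We compute the action of $X+Y$ on $[0,n]$ in two ways.

Expanding about $x$, only the endpoints contribute at first order. The derivative at the left endpoint is $(\frac12-J\rho)a+O(\delta^3)$, and the displacement there is $Y_0$. The right endpoint is symmetric. We obtain

$$W_n(a,b)+(1-2J\rho)\rho^n[ab+O(\delta^4)]+O(\rho^{2n}).$$

Expanding in $X$ and $Y$, we obtain $W(a)+W(b)+O(\rho^{2n})$ plus cross terms. The quartic cross terms are $O(\delta^4\rho^n)$. The quadratic one is

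$$\sum_{0<t<n}[X_t-J(X_{t-1}+X_{t+1})]Y_t+(\tfrac12X_0-JX_1)Y_0+(\tfrac12X_n-JX_{n-1})Y_n .$$

By (1) and (2), this equals $\rho^n[ab(1-J\rho-J/\rho)+O(\delta^4)]$. Since $1-J\rho-J/\rho=0$, comparing the two computations proves the claim. ∎

### C. One instanton and two

**Lemma 3.** *Let $\phi$ be an instanton with $J+2\mu\phi_t\phi_{t+1}\neq0$ for all $t$, and let $t_0$ be large.*

*(i) The Hessian of $A$ at $\phi$, restricted to the sites $t<t_0$, is invertible and has exactly one negative eigenvalue.*

*(ii) For real $a$ near $a_0=\phi_{t_0}$, there is a unique $x(a)$ near $\phi$ that has $x_{t_0}=a$ and solves (1) at all other sites. The analytic function $\Phi_\phi(a)=A(x(a))$ has a local minimum at $a_0$.*

*(iii) If $\phi$ is isolated, this minimum is strict, and $\Phi_\phi''(a)/|\Phi_\phi'(a)|\to+\infty$ as $a\to a_0$.*

*Proof.* (i) The Hessian $A''$ is tridiagonal, with non-zero off-diagonal entries $-J-2\mu\phi_t\phi_{t+1}$ and positive essential spectrum. It has at most one negative eigenvalue, because $\phi$ minimises $A$ on $\mathcal N$. Also $\phi\cdot A''\phi=-8V(\phi)<0$. So for large $t_0$ the vector $e=\phi\mathbf 1_{t<t_0}$ is a negative direction, and it is transversal to $\mathcal N$.

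Suppose the restricted Hessian had two non-positive eigenvalues. Some non-zero vector in the span of their eigenvectors would be orthogonal to the negative eigenvector of $A''$, and would therefore lie in $\ker A''$. But a kernel vector vanishing on a half-line is zero, by the three-term recurrence.

(ii) On $t>t_0$ the Hessian is positive definite, so the implicit function theorem gives $x(a)$. Near $\tau=0$ the function $\tau\mapsto A(x(a)+\tau e)$ is concave, and it is critical at $\tau=0$. For $a$ close to $a_0$, this line meets $\mathcal N$ at a small value of $\tau$, where $A\ge S$. Hence $\Phi_\phi(a)\ge S=\Phi_\phi(a_0)$.

(iii) The zeros of $\Phi_\phi'$ correspond to the critical points near $\phi$. If $\phi$ is isolated, $\Phi_\phi$ is not constant. So $\Phi_\phi-S$ starts with a positive multiple of an even power of $a-a_0$. ∎

Call $s\in(S,2S)$ a *pair level* if critical points of action $s$ exist, and each of them has an invertible Hessian with exactly two negative eigenvalues.

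**Proposition 4.** *Under (H), there are pair levels arbitrarily close to $2S$.*

*Proof.* Take two instantons $\phi,\psi$ and a small $\delta$. By (2), we can cut the right tail of $\phi$ at a site whose value $a_0$ satisfies $\rho\delta/4\le|a_0|\le\delta/2$. Cut the left tail of $\psi$ in the same way, at a value $b_0$. Place the cuts at distance $n$ and solve (1) at all other sites. The action becomes

$$\Psi_n(a,b)=\Phi_\phi(a)+\Phi_\psi(b)+I_n(a,b),$$

and critical points of $\Psi_n$ give critical points of $A$. Lemma 2 and Cauchy's estimates show that near $(a_0,b_0)$

$$|\partial_aI_n|\ge c\rho^n,\qquad|\partial_bI_n|\ge c\rho^n,\qquad\|I_n''\|\le C\rho^n.\tag{3}$$

To obtain critical points, let $\psi$ be the reflection of $\phi$, with $b_0=a_0$. Then $\Psi_n(a_0,a_0)<2S$. By Lemma 3, $\Psi_n>2S$ on the boundary of a small fixed square centred at $(a_0,a_0)$, once $n$ is large. So $\Psi_n$ has an interior minimum, with value in $[2S-C\rho^n,2S)$.

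It remains to show that every critical point with action slightly below $2S$ has the required Hessian. Take any sequence of critical points whose actions tend to $2S$ from below. By Lemma 1, a subsequence either converges, up to translations, to one critical point of action $2S$, or splits into two instantons.

The first case is impossible. The Hessian at the limit is Fredholm, so a Lyapunov–Schmidt reduction identifies the nearby critical points with those of an analytic function of finitely many variables. By the Łojasiewicz gradient inequality [20], they all have action exactly $2S$.

In the second case, the uniqueness statements above identify our points with critical points $(a,b)\to(a_0,b_0)$ of $\Psi_n$, with $n\to\infty$. By (3), $|\Phi_\phi'(a)|$ and $|\Phi_\psi'(b)|$ are at least $c\rho^n$. By Lemma 3(iii), $\rho^{-n}\Phi_\phi''(a)$ and $\rho^{-n}\Phi_\psi''(b)$ tend to $+\infty$. Hence $\Psi_n''$ is eventually positive definite.

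Now $\Psi_n''$ is the Schur complement, in $A''$, of three invertible blocks: the left half-line, the middle interval and the right half-line. These have one, zero and one negative eigenvalues. So $A''$ is invertible and has exactly two. ∎

## IV. The Borel transform up to the first instanton

### A. The transfer operator

By Wick's theorem, $\kappa_{k,T}$ is a sum over at most $(4k-1)!!$ connected pairings. The covariance decays exponentially, uniformly in $T$, so summing along a spanning tree bounds each term by $C^k$. Thus $|\kappa_{k,T}|\le C^k(k!)^2$, and the limits $\kappa_k$ exist by dominated convergence. In particular, $B_T\to B$ uniformly near $0$.

**Lemma 5.** *The functions $B_T$ and $B$ continue to $\mathbb C\setminus[0,\infty)$. On each compact subset $K$ of this domain, $|B_T-B|\le C_K\gamma^T$, where $\gamma=\sqrt\rho$. The Laplace formula of Theorem 1(i) holds.*

*Proof.* Rotate $x\to e^{i\theta}x$, with $|\theta|<\pi/4$ and $|\arg g+4\theta|\le\pi/2$. This continues $Z_T$ to $|\arg g|<3\pi/2$ as $\operatorname{Tr}K_g^T/\operatorname{Tr}K_0^T$, where $K_g$ has the kernel

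$$\sqrt{J/(2\pi\rho)}\;e^{i\theta}\exp\left(-e^{2i\theta}Q_b-ge^{4i\theta}V_b\right).$$

A Gaussian integral gives $\operatorname{Tr}K_0^T=(1-\rho^T)^{-1}$ for every integer $T\ge3$. So the non-zero eigenvalues of $K_0$ are $1,\rho,\rho^2,\dots$, all algebraically simple.

As $g\to0$, $K_g\to K_0$ in Hilbert–Schmidt norm. For small $|g|$ there is therefore a simple eigenvalue $\Lambda(g)$ near $1$, and $\operatorname{Tr}K_g^T=\Lambda(g)^T(1+O(\gamma^T))$ uniformly. Using finitely many values of $\theta$, we get $f=\ln\Lambda$ and, for every $\epsilon>0$ and large $T$,

$$|f_T(g)-f(g)|\le C_\epsilon\gamma^T\qquad\text{for }|g|\le g_\epsilon,\ |\arg g|\le\tfrac{3\pi}2-\epsilon.\tag{4}$$

For fixed $T$, Taylor's formula shows that $\tilde Z_T$ is the Gevrey-1 asymptotic expansion of $Z_T$ in these sectors. The same then holds for $\tilde f_T$ and $f_T$. The Borel inversion formula [21] gives, for $|\arg(-\zeta)|\le\pi-2\epsilon$,

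$$B_T(\zeta)=\frac1{2\pi i}\int e^w f_T(-\zeta/w)\frac{dw}w .$$

The contour follows the rays $\arg w=\pm(\frac\pi2+\epsilon)$, joined by an arc of radius larger than $|\zeta|/g_\epsilon$.

By (4), these integrals converge at rate $\gamma^T$ to the same integral with $f$ in place of $f_T$. The limit equals $B$ near $0$. Finally, the Laplace transform inverts this integral for any function that is holomorphic and bounded in a sector of opening greater than $\pi$ [21]. ∎

### B. The integral over the sphere

Choose linear coordinates $y$ in which $Q=y\cdot y$. This change of variables and its inverse are bounded uniformly in $T$. Set $N=T-1$ and $U=4V/Q^2$, and let $d\omega$ be the uniform probability measure on the unit sphere $\mathbb S^N$. Radial integration gives

$$\langle V^k\rangle_0=(\tfrac T4)_k\,(\tfrac T4+\tfrac12)_k\int U^k\,d\omega ,$$

where $(\cdot)_k$ is the rising factorial. By Euler's transformation of the hypergeometric function,

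$$\mathcal B\tilde Z_T(\zeta)=\int_{\mathbb S^N}\frac{P_T(\zeta U)}{(1-\zeta U)^{N/2}}\,d\omega,\qquad P_T(z)={}_2F_1(1-\tfrac T4,\tfrac12-\tfrac T4;1;z).\tag{5}$$

Here $P_T$ is a polynomial of degree $T/4-1$ with positive coefficients. Gauss's formula gives

$$P_T(1)=\frac{\Gamma(N/2)}{\Gamma(\frac T4)\Gamma(\frac T4+\frac12)}\asymp\frac{2^{T/2}}{\sqrt T}.\tag{6}$$

On the sphere $0\le U\le1/S_T$. Hence, for large $T$, $\mathcal B\tilde Z_T$ is holomorphic and bounded by $C_K^T$ near each compact $K\subset\mathbb C\setminus[S,\infty)$.

### C. From the partition function to the free energy

Fix $0<\zeta_0<R$ and put $\Omega=\{|\zeta-\zeta_0|<R\}$. Consider the algebra of series whose Borel transforms have radius of convergence greater than $R$. For such a series $u$, with constant term $u_0$, and a germ $G$ at $\zeta_0$, define

$$u\star G(\zeta)=u_0G(\zeta)+\int_{\zeta_0}^\zeta(\mathcal Bu)'(\zeta-\xi)\,G(\xi)\,d\xi .$$

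This operation preserves holomorphy on any subdomain of $\Omega$ that is star-shaped about $\zeta_0$. Since $h^k\star$ is $k$-fold integration from $\zeta_0$, we have $(uv)\star G=u\star(v\star G)$.

In the formula $\mathcal B(uv)=\frac d{d\zeta}\int_0^\zeta\mathcal Bu(\xi)\,\mathcal Bv(\zeta-\xi)\,d\xi$, split the integral at $\zeta-\zeta_0$ and at $\zeta_0$. This gives the product rule

$$\mathcal B(uv)=u\star\mathcal Bv+v\star\mathcal Bu+e(u,v),\qquad e(u,v)=\frac d{d\zeta}\int_{\zeta-\zeta_0}^{\zeta_0}\mathcal Bu(\xi)\,\mathcal Bv(\zeta-\xi)\,d\xi.\tag{7}$$

The term $e(u,v)$ is holomorphic on all of $\Omega$, because both arguments stay in the disc $|\xi|<R$.

Suppose that, for large $T$, the $B_T$ are holomorphic and uniformly bounded on a disc about $0$ of radius greater than $R$. Put $L=T\tilde f_T$, so that $\tilde Z_T=e^L$. Since $\tilde f_T$ has no constant term, iterated convolution gives $|\mathcal B(\tilde f_T^{\,k})|\le C^k/k!$ on a disc of radius slightly greater than $R$. On that disc,

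$$|\mathcal Be^{\tau L}|\le\sum_k\frac{(CT)^k}{(k!)^2}\le e^{2\sqrt{CT}}\qquad(|\tau|\le1).\tag{8}$$

By (7),

$$\frac d{d\tau}\left[e^{(1-\tau)L}\star\mathcal Be^{\tau L}\right]=e^L\star\mathcal BL+e^{(1-\tau)L}\star e(L,e^{\tau L}).$$

Integrating over $0\le\tau\le1$ and using (8), we find

$$\mathcal B\tilde Z_T=T\,\tilde Z_T\star B_T+E_T,\tag{9}$$

where $E_T$ is holomorphic and bounded by $e^{C\sqrt T}$ on $\Omega$.

**Proposition 6.** *$B$ is holomorphic on $\mathbb C\setminus[S,\infty)$. For every compact subset $K$ of this domain, $\limsup_T\sup_K|B_T-B|^{1/T}\le\gamma$.*

*Proof.* Let $R_*>0$ be the supremum of the radii, at most $S$, of discs about $0$ on which the $B_T$ are eventually holomorphic and uniformly bounded. Take $\zeta_0<R<R_*$ with $\zeta_0+R>R_*$. By (9),

$$TB_T=e^{-L}\star(\mathcal B\tilde Z_T-E_T).$$

Combining this with (5), (8) and Lemma 5, we see that $B_T$ is eventually holomorphic and bounded by $C_K^T$ near each compact subset $K$ of $\mathbb C\setminus[\min(S,\zeta_0+R),\infty)$.

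Average the subharmonic function $T^{-1}\ln|B_{T+4}-B_T|$ over circles of a small fixed radius centred in $K$. It is at most $C$ everywhere, and at most $\ln\gamma+o(1)$ at distance greater than $\epsilon$ from the real axis. The remaining fraction of each circle tends to zero uniformly with $\epsilon$. Hence $\limsup_T\sup_K|B_{T+4}-B_T|^{1/T}\le\gamma$.

So $B_T$ converges on $K$ at the stated rate. In particular $R_*\ge\min(S,\zeta_0+R)$, which forces $R_*=S$. ∎

This completes the proof of Theorem 1(i).

## V. The Borel transform beyond the first instanton

### A. Singularities at finite length

Fix a pair level $s$. Since $s<2S$, Lemma 1 shows that the critical points of action $s$ form a compact set up to translations. Being non-degenerate, they are finitely many up to translations.

Placed anywhere on the ring, each of them solves (1) up to $O(e^{-cT})$, and the eigenvalues of its Hessian below $1-2J$ converge to those on $\mathbb Z$. The implicit function theorem therefore gives a non-empty family of at most $CT$ distinct critical points $x_\sigma$ on the ring. Their Hessians are uniformly invertible and have two negative eigenvalues. Their actions $s_\sigma$ satisfy

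$$|s_\sigma-s|\le Ce^{-cT}.\tag{10}$$

**Proposition 7.** *There is a disc $D$ centred at $s$, independent of $T$, on whose upper half*

$$\mathcal B\tilde Z_T(\zeta)=\sum_\sigma\alpha_\sigma(\zeta)\ln(\zeta-s_\sigma)+r_T(\zeta).\tag{11}$$

*The functions $\alpha_\sigma$ and $r_T$ are holomorphic and bounded by $C^T$ on $D$, and $\liminf_T|\sum_\sigma\alpha_\sigma(s)|>0$.*

*Proof.* **Step 1: critical points on the sphere.** In a complex neighbourhood of $\mathbb S^N$ of fixed Euclidean width, $U$ is holomorphic and bounded uniformly in $T$. By Cauchy's estimates, its derivatives of each fixed order are uniformly bounded as multilinear forms.

For $y\in\mathbb S^N$ put $x=(2/U)^{1/2}y$. In the coordinates of Section IV B,

$$A(x)=1/U,\qquad\nabla A(x)=-\tfrac14(2/U)^{3/2}\,\nabla U(y).$$

At a critical point, $y$ is an eigenvector of $A''(x)$ with eigenvalue $-4$, and $U''=-2UA''(x)$ on $y^\perp$.

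So each $x_\sigma$ gives a critical point $y_\sigma$ of $U$ on the sphere, with value $1/s_\sigma$. The eigenvalues $\nu_1,\dots,\nu_N$ of its Hessian satisfy $c\le|\nu_k|\le C$, and exactly one is positive. The numbers $-s_\sigma\nu_k/4$ are eigenvalues of $1-\frac12V''(x_\sigma)$, and $V''(x_\sigma)$ has trace norm at most $C\|x_\sigma\|_2^2$. Therefore

$$\prod_k|s_\sigma\nu_k/4|\le C.\tag{12}$$

Surround the $y_\sigma$ by disjoint caps of a small fixed radius. By Lemma 1, outside the caps and for large $T$,

$$|\nabla U|^2+|U-1/s|\ge c.\tag{13}$$

**Step 2: global deformation.** For a small fixed $\tau>0$, move the sphere inside the complex quadric $y\cdot y=1$ by

$$\Theta(y)=\frac{y+i\tau\nabla U(y)}{\sqrt{1-\tau^2|\nabla U(y)|^2}}.$$

By homogeneity and Taylor's formula,

$$U(\Theta(y))=U(y)+(i\tau+O(\tau^2))\,|\nabla U(y)|^2.\tag{14}$$

Thus $\operatorname{Im}U\ge0$ throughout the deformation, and $\zeta U\notin[1,\infty)$ when $\operatorname{Im}\zeta>0$. The integrand of (5) extends to a holomorphic form of top degree on the quadric, so the integral is unchanged.

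Call a piece of contour *negligible* if $\operatorname{Im}U\ge0$ and $|U-1/s|\ge c$ on it, and if it is a bounded, uniformly Lipschitz image of part of $\mathbb S^N$ or of $[0,1]\times\mathbb S^{N-1}$. Its volume is then at most $C^T|\mathbb S^N|$, and $|1-\zeta U|\ge c$ on it for $\zeta$ near $s$. Its contribution therefore continues to a fixed disc about $s$ with bound $C^T$, and can be included in $r_T$. By (13) and (14), the image of the complement of the caps is negligible.

**Step 3: local deformation.** Near $y_\sigma$, use positively oriented orthonormal coordinates $\xi\in y_\sigma^\perp$ that diagonalise the Hessian. Write $U-1/s_\sigma=\frac12\xi\cdot M(\xi)\xi$, with $M$ symmetric and holomorphic. As in Palais's proof of the Morse lemma [22], the substitution $\xi\mapsto(M(0)^{-1}M(\xi))^{1/2}\xi$ makes this expression exactly quadratic, with bounds independent of the dimension. We obtain holomorphic coordinates $w$, on a ball of fixed radius, in which

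$$U=\frac1{s_\sigma}+i\,w\cdot w .$$

Their linear part is $w_k=e^{\mp i\pi/4}|\nu_k/2|^{1/2}\xi_k$, with the upper sign when $\nu_k>0$. In these coordinates $d\omega=j(w)\,dw$, where

$$j(0)=\frac{e^{i\pi(2-N)/4}}{|\mathbb S^N|}\prod_k\left|\frac2{\nu_k}\right|^{1/2},\qquad|j(w)|\le|j(0)|(1+C|w|)^T.\tag{15}$$

The differential of $y\mapsto\operatorname{Re}w(\Theta(y))$ at $y_\sigma$ is diagonal, with entries $\frac12(1+\tau|\nu_k|)|\nu_k|^{1/2}$. If the caps are small enough, this map is an orientation-preserving diffeomorphism on each cap. Its image contains a fixed ball $|w|^2\le r$. We choose $r$ so that the chart also contains the complex ball $|w|^2\le2r$.

Now shrink $\operatorname{Im}w$ linearly to zero. This can only increase $\operatorname{Im}U=|\operatorname{Re}w|^2-|\operatorname{Im}w|^2$, which is at least $c$ on the boundary of the deformed cap. The wall swept out by that boundary is therefore negligible. So is the part of the resulting real contour with $|w|^2>r$.

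What remains is the real ball $|w|^2\le r$. In terms of $p=|w|^2$, its contribution is

$$(-i\zeta)^{-N/2}\int_0^r\left(1+\frac\eta p\right)^{-N/2}\Xi(\zeta,p)\,\frac{dp}p,\qquad\eta=-i\,\frac{\zeta-s_\sigma}{\zeta s_\sigma},\tag{16}$$

where $\operatorname{Re}\eta>0$ and

$$\Xi(\zeta,p)=P_T\!\left(\frac\zeta{s_\sigma}+i\zeta p\right)\frac12\int_{\mathbb S^{N-1}}j(\sqrt p\,\vartheta)\,d\vartheta .$$

The angular integral is even in $\sqrt p$. Hence $\Xi$ is holomorphic and bounded by $C^T$ for $|p|<2r$.

**Step 4: the logarithm.** Take $D$ so small that $|\eta|\le r/2$ on it. Integrate (16) from $0$ to $2\eta$, and then from $2\eta$ to $r$. After rescaling $p$ by $\eta$, the first part is holomorphic on $D$ and bounded by $C^T$.

For the second part, expand $(1+\eta/p)^{-N/2}\Xi=\sum_{k\in\mathbb Z}\beta_k(\zeta)p^k$ in the annulus $|\eta|<|p|<2r$. For $k\ge0$, Cauchy's estimates give

$$|\beta_k|\le C^T(3r/2)^{-k},\qquad|\beta_{-k}|\le C^T(3|\eta|/2)^k .$$

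The integral equals $\beta_0\ln(r/2\eta)+\sum_{k\ne0}\beta_k[r^k-(2\eta)^k]/k$. The sum is holomorphic on $D$ and bounded by $C^T$. This proves (11), with

$$\alpha_\sigma(\zeta)=-\frac{(-i\zeta)^{-N/2}}{2\pi i}\oint\left(1+\frac\eta p\right)^{-N/2}\Xi(\zeta,p)\,\frac{dp}p.\tag{17}$$

**Step 5: absence of cancellations.** At $\zeta=s_\sigma$ we have $\eta=0$. By (15) and (17),

$$\alpha_\sigma(s_\sigma)=-i\,P_T(1)\,\frac{|\mathbb S^{N-1}|}{2|\mathbb S^N|}\,2^{-N/2}\prod_k|s_\sigma\nu_k/4|^{-1/2}.$$

All these numbers have the same phase. By (6), (12) and $|\mathbb S^{N-1}|/|\mathbb S^N|\asymp\sqrt T$, their moduli are at least $c$.

It remains to move the evaluation point to $s$. Given $\epsilon>0$, take the circle in (17) small, and then restrict $\zeta$ to a much smaller disc about $s$, both independently of $T$. Using (15) and $|P_T(z)|\le P_T(1)\max(1,|z|)^T$, we get $|\alpha_\sigma(\zeta)|\le e^{\epsilon T}|\alpha_\sigma(s_\sigma)|$ on that disc. Cauchy's estimate and (10) then give

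$$|\alpha_\sigma(s)/\alpha_\sigma(s_\sigma)-1|\le C_\epsilon e^{(\epsilon-c)T}.$$

Choosing $\epsilon<c$ completes the proof. ∎

### B. The thermodynamic limit

The bounds in Proposition 7 grow exponentially, so we cannot take the limit in (11). The following application of the two-constants theorem [23] makes this unnecessary.

**Lemma 8.** *Let $G_T$ have the form of the right side of (11), with at most $CT$ terms. Assume that the $\alpha_\sigma$ and $r_T$ are holomorphic and bounded by $C^T$ on $D$, and that the real points $s_\sigma$ tend to $s$ uniformly. Assume also that $\limsup_T\sup_K|G_T|^{1/T}\le\gamma<1$ for every compact subset $K$ of the open upper half of $D$. Then $\sum_\sigma\alpha_\sigma(s)\to0$.*

*Proof.* Let $2\delta$ be the radius of $D$, and write $\zeta=s+e^w$. For $\ell>4\pi$, put $w_0=\ln\delta-\ell$ and consider the rectangle

$$|\operatorname{Re}w-w_0|\le\ell,\qquad\tfrac\pi2\le\operatorname{Im}w\le\tfrac\pi2+\ell .$$

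For fixed $\ell$ and large $T$, we have $|s_\sigma-s|<\frac12e^{w_0-\ell}$. So $G_T$ continues to the rectangle and is bounded there by $(2C)^T$. On the lower side it is at most $(\gamma+o(1))^T$.

Consider the segment $\operatorname{Re}w=w_0$, $\frac\pi2\le\operatorname{Im}w\le\frac{9\pi}2$. Let $\theta_\ell$ be the least harmonic measure of the lower side, seen from a point of this segment. Then $\theta_\ell\to1$ as $\ell\to\infty$, so we can fix $\ell$ with $\gamma^{\theta_\ell}(2C)^{1-\theta_\ell}<1$. Since $\ln|G_T|$ is subharmonic, $G_T\to0$ uniformly on the segment.

The values at $w+2\pi i$ and at $w$ differ by $2\pi i\sum_\sigma\alpha_\sigma(\zeta)$. This sum therefore tends to zero uniformly on the circle $|\zeta-s|=e^{w_0}$, and hence at its centre. ∎

*Proof of Theorem 1(ii).* Let $s$ be a pair level, and suppose that $B$ extends from the upper half-plane to a disc about $s$. Choose $\zeta_0<R<S$ with $\zeta_0+R>s$, so that $s\in\Omega$. By Proposition 6, (8) and (9) apply. Set

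$$G_T=T\,\tilde Z_T\star(B_T-B)=\mathcal B\tilde Z_T-E_T-T\,\tilde Z_T\star B .$$

The last term extends to a fixed disc about $s$, with bound $e^{C\sqrt T}$. To see this, integrate from $\zeta_0$ to a fixed point just above $s$, and from there to $\zeta$. So $G_T$ has the form (11), with the same $\alpha_\sigma$ as $\mathcal B\tilde Z_T$.

The segments joining $\zeta_0$ to a compact subset of the upper half-disc fill a compact subset of $\mathbb C\setminus[S,\infty)$. By Proposition 6 and (8), $G_T$ satisfies the smallness hypothesis of Lemma 8. Hence $\sum_\sigma\alpha_\sigma(s)\to0$, contradicting Proposition 7.

Every pair level is therefore singular, and Proposition 4 supplies the sequence $s_j$. Given any finite set, some $s_j$ can be reached from $0$ through the upper half-plane by a path of length less than $3S$ that avoids the set. Since $B$ does not continue along this path, $\tilde f$ is not resurgent. ∎

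Part (iii) of Theorem 1 is proved in the Appendix.

## VI. Closed forms and the inverse problem

*Proof of Theorem 2.* Define series $u_j$ by $\mathcal Bu_j=\zeta^jB$. Equivalently, $u_0=\tilde f$ and $u_{j+1}=h\frac d{dh}(hu_j)$. An algebraic differential equation for $\tilde f$ gives a non-zero polynomial relation $\mathcal P(h,u_0,\dots,u_d)=0$.

Choose $\mathcal P$ of least total degree in the $u_j$. Then the series $\partial\mathcal P/\partial u_j$ do not all vanish. Write them as $h^kv_j$, with a common $k$ and with the $v_j(0)$ not all zero.

Take a pair level $s$, and choose $\zeta_0<R<S$ with $s\in\Omega$. Repeated use of (7) shows that $\sum_j(h^kv_j)\star(\zeta^jB)$ extends holomorphically to $\Omega$. Differentiating $k$ times, so does

$$q(\zeta)B(\zeta)+\int_{\zeta_0}^\zeta\sum_j\xi^j(\mathcal Bv_j)'(\zeta-\xi)\,B(\xi)\,d\xi,\qquad q(\zeta)=\sum_jv_j(0)\zeta^j .$$

Moving the lower limit to a point just above $s$ changes this expression by a function holomorphic near $s$. If $q(s)\ne0$, we obtain a Volterra equation of the second kind for $B$, with holomorphic data on a disc about $s$ containing the new lower limit. Picard iteration gives a unique holomorphic solution on that disc, and this solution extends $B$. That is impossible. So the non-zero polynomial $q$ vanishes at infinitely many points, a contradiction.

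The function $f$ is analytic for $g>0$. By the Laplace formula, it has the termwise differentiable asymptotic expansion $\tilde f$ at $0$. An equation for $f$ on any interval would thus give one for $\tilde f$.

For the last statement, fix $J$. Each $\kappa_k$ is a polynomial in $\mu$. For each $d$, consider the monomials of degree at most $d$ in $h,\tilde f,\dots,\tilde f^{(d)}$. They are linearly dependent exactly when all maximal minors of their coefficient matrix vanish. These minors are polynomials in $\mu$, and they do not all vanish at $\mu=0$. Each $d$ therefore contributes finitely many exceptional values of $\mu$. ∎

*Proof of Theorem 3.* The map $\lambda(m)$ is a local inverse of $\nabla F$. By the chain rule, the derivatives of $F$ of order at least two, evaluated at $\lambda(m)$, are rational functions of the derivatives of $\lambda(m)$. The first derivatives are the coordinates $m$.

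Suppose the transcendence degree is finite, and put $\mathcal E=\lambda_5\,\partial/\partial\lambda_5$. Then $\mathcal EF,\mathcal E^2F,\dots$ lie in a field of finite transcendence degree. Finitely many of them satisfy a non-zero polynomial relation with constant coefficients on an open set. By analyticity, the relation holds on all of $\mathcal D$.

Restrict it to $\lambda=(0,\frac12,-\frac14,0,\frac g4)$. There $\mathcal E=g\,d/dg$, and $F$ equals $-f$ up to a constant, with $J=\frac14$ and $\mu=0$. This contradicts Theorem 2. ∎

## VII. Conclusions

We have shown that the Plefka series around the Spherical Model determines the free energy of a centred Maximum Entropy time series by Borel summation, but that under (H) it is neither resurgent nor differentially algebraic. For the standard $\phi^4$ chain, any non-zero lag-one coupling causes both failures. The responsible singularities come from pairs of large excursions at arbitrarily long lags, so they accumulate only at infinite length. The same singularities rule out an exact calibration formula in terms of the usual special functions. They do not prevent numerical calibration, for instance through the transfer operator.

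Some cases remain open. We have not verified (H) for all $(J,\mu)$, and Theorems 1 and 2 do not cover $\lambda_1\ne0$. We also expect pinned instanton pairs to destroy resurgence on lattices of higher dimension. Our proof does not reach that case, because it balances a loss exponential in the volume against a convergence exponential in the length.

## Appendix: Cases in which condition (H) holds

**The case $\mu=0$.** Only isolation needs proof, and it follows from Ushiki's theorem on saddle connections [24]. We include an argument.

Critical points are orbits homoclinic to the origin for the polynomial automorphism $(x,y)\mapsto(y,(y-y^3)/J-x)$ of $\mathbb C^2$. The origin is a saddle with multipliers $\rho^{\pm1}$. Its stable and unstable curves are injectively immersed copies of $\mathbb C$, transversal at the origin. If a critical point were not isolated, the identity theorem would force the two curves to share a germ.

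Glue the two copies of $\mathbb C$ at all points where they define the same germ of curve. The result is a connected Riemann surface, Hausdorff by the identity theorem. It maps non-constantly to $\mathbb C^2$, so it is not compact. It contains $\mathbb C$, so it is not covered by the disc. By uniformisation it is $\mathbb C$ or $\mathbb C\setminus\{0\}$. An injective entire function is onto $\mathbb C$, so the first copy is the whole surface. But it does not contain the origin of the second copy, a contradiction.

**Small $\mu$.** The constant $S$ is continuous in $(J,\mu)$, and instantons are locally uniformly bounded because $Q=2S$. This gives the second part of (H) for small $\mu$. By Lemma 1, it also shows that instantons for convergent parameters converge, up to translations and subsequences, to an instanton for the limiting parameters.

Suppose that non-isolated instantons exist for some $\mu_j\to0$, and let $\phi$ be such a limit. The function $\Phi_\phi$ of Lemma 3 extends analytically to $(a,\mu)$ near $(a_0,0)$. For $\mu=\mu_j$, its $a$-derivative has a non-isolated zero, and so vanishes on a fixed interval. The same then holds at $\mu=0$, contradicting the isolation of $\phi$.

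**Small $J$ and $\mu\ne1$.** We start from the limit $J=0$, as in the theory of discrete breathers [25]. There the weights $p_t=\phi_t^2/\|\phi\|_2^2$ of an instanton maximise $\sum p_t^2+2\mu\sum p_tp_{t+1}$. This expression is strictly convex under transfers of mass between non-adjacent sites. So the support consists of one site or two adjacent sites, and a comparison gives two cases.

- For $\mu<1$, there is one site, with $\phi_t^2=1$. The Hessian has eigenvalues $-2$, $1-\mu$ and $1$.
- For $\mu>1$, there are two sites, with $\phi_t^2=1/(1+\mu)$. The Hessian has eigenvalues $-2$, $2(\mu-1)/(\mu+1)$, $1/(1+\mu)$ and $1$.

In both cases the Hessian is invertible. By the convergence just noted, instantons for small $J>0$ are non-degenerate, and hence isolated.

If $\mu\ge0$, the second part of (H) holds because $\phi_t\phi_{t+1}\ge0$: otherwise $|\phi|$ would have smaller $Q$ and the same $V$. If $\mu<0$, centre the instanton at $0$. Equation (1) gives $\phi_{\pm1}=J\phi_0/(1-\mu)+o(J)$, and $\phi_t=o(J)$ uniformly for $|t|\ge2$. So $J+2\mu\phi_t\phi_{t+1}$ equals $J(1+\mu)/(1-\mu)+o(J)$ on the two central bonds and $J+o(J)$ on all others. It is positive in both cases. This proves Theorem 1(iii). ∎
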